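# The Size of Linear Programs that Eliminate Short Cycles in the Time-dependent Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear program, with extra variables allowed, must be to eliminate the cycles of length at most $s$ from the Picard–Queyranne relaxation on $n$ nodes. Exact elimination is possible with size $s!\,2^{O(s)}n^{3+o(1)}$. Without any complexity assumption, it is impossible with size $(1-\varepsilon)^s s!\,n^{O(1)}$ for any fixed $\varepsilon>0$. If only the cycles of length at least $s+b$ have to survive, where $1\le b\le s$ and $n\ge s^5$, the minimum size is $(s/b)^s$ up to a factor $2^{O(s)}n^{3+o(1)}$. If only the tours have to survive, it is $2^{\Theta(s)}$ up to a factor $n^{3+o(1)}$.

## The Time-dependent Traveling Salesman Problem (TDTSP)

A vehicle leaves a depot, visits each node of $N=\{1,\dots,n\}$ once, and returns. Going from $i$, visited at position $t$, to $j$ costs $c(i,j,t)$.

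- Picard and Queyranne (78) model a tour as a path in a layered network.
- Their relaxation mixes paths that may repeat nodes, and asks only that each node be visited once on average.
- A standard way to improve the bound is to discard the paths that contain short cycles.

## Motivation I

In *A Polyhedral Study of the Time-dependent Traveling Salesman Problem*, Abeledo, Pessoa, Uchoa and Fukasawa show that $O(n^3)$ inequalities have the same effect as discarding all paths with 2-cycles. They leave longer cycles open.

- A network that remembers the last $s$ nodes handles cycles of length up to $s$, but its size is $O(n^{s+2})$.
- We remove $s$ from the exponent of $n$ and determine the dependence on $s$ up to a factor $2^{O(s)}$.

## Motivation II

Labeling algorithms for this problem have running times that grow factorially with $s$. They do not directly give a linear program, because the labels they keep depend on the costs.

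- We show that every exact linear program must also pay a factorial.
- The factorial is the price of separating cycles of length $s$ from slightly longer ones. It disappears when that precision is not required.

## Path formulation with s-cycle elimination

We use the modified formulation of Abeledo et al., which has no depot arcs. Throughout, $2\le s<n$.

- A *path* is a word $w\in N^n$ with $w_t\ne w_{t+1}$. Its incidence vector has $x^t_{i,j}=1$ if $(w_t,w_{t+1})=(i,j)$. The arcs $(i,j,t)$ form *layer* $t$, for $1\le t\le n-1$.
- A word is *$s$-free* if $w_t\neq w_{t'}$ whenever $0<t'-t\le s$.
- $Q_s$ is the convex hull of the $s$-free paths, and $P_n$ is the convex hull of the tours.
- $R_s$ is the set of points of $Q_s$ that satisfy the degree equations

$$\sum_{k\ne j}x^1_{j,k}+\sum_{t=1}^{n-1}\sum_{i\ne j}x^t_{i,j}=1,\qquad j\in N .$$

Thus $R_s$ is the feasible region of the path formulation with $s$-cycle elimination.

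A *formulation* of a set $K$ is a system of linear equations and inequalities whose solution set has $K$ as an affine image. Its *size* is the number of inequalities. Adding equations or applying an affine map does not increase the size.

Let $\xi(n,s,b)$ be the least size of a formulation of any $K$ with

$$R_{s+b-1}\subseteq K\subseteq Q_s .$$

Such a $K$ eliminates cycles of length at most $s$ and keeps those of length at least $s+b$. The case $b=1$ covers both $K=Q_s$ and $K=R_s$. Define $\xi(n,s,\infty)$ in the same way, with the condition $P_n\subseteq K\subseteq Q_s$.

## Size of the formulations

All hidden constants are absolute, and the terms $n^{o(1)}$ are uniform in $s$ and $b$.

**Theorem 1 (exact elimination).**

- **(a)** $Q_s$ and $R_s$ have formulations of size $s!\,e^{2s+o(s)}\,n^{3+o(1)}$.
- **(b)** If $s\ge4$, $d$ is a positive integer and $n\ge s^{2d+5}$, then $\xi(n,s,1)\ge s!/2^{\lceil s/d\rceil}$.
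- **(c)** For all $n>s$, we have $\xi(n,s,1)\ge(2\min\{s,n/s\})^{\Omega(s)}$.

**Theorem 2 (elimination with a tolerance).** Let $1\le b\le s$. Then

$$\xi(n,s,b)\le (s/b)^s\,2^{O(s)}\,n^{3+o(1)} .$$

If $n\ge s^5$, then also $\xi(n,s,b)\ge \big(s/(40b)\big)^s$.

**Theorem 3 (only the tours are kept).** For all $n>s$,

$$2^{\Omega(s)}\le\xi(n,s,\infty)\le O(32^s)\,n^{3+o(1)} .$$

Fix $\varepsilon>0$. The theorems have the following consequences.

- No family of exact formulations has size $(1-\varepsilon)^s s!\,n^{O(1)}$. To see this, take $d$ large and fixed in Theorem 1(b), with $n=s^{2d+5}$.
- For all $s\le n^{1-\varepsilon}$, exact formulations need size $s^{\Omega(\varepsilon s)}$.
- $R_s$ has a formulation of polynomial size if and only if $s=O(\log n/\log\log n)$.
- Some relaxation of $P_n$ contained in $R_s$ has a formulation of polynomial size if and only if $s=O(\log n)$.

## Box networks

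Idea: the network does not remember a visited node. It remembers a set that contains this node and misses the next $s$ nodes. A short list of random sets is enough.

A *rule* consists of an interval $I$ of positions and a set of accepted words in $N^I$. A *box* is a product $\prod_{t\in I}C_t$ with $C_t\subseteq N$.

**Lemma 1.** Suppose the accepted set of each rule $\rho$ is a union of $m_\rho$ boxes. Let $M$ be the maximum, over positions $t$, of the product of $m_\rho$ over the rules whose interval contains $t$. Then the convex hull of the paths accepted by all rules has a formulation of size $O(Mn^3)$.

*proof:* Create a vertex $(t,v,\beta)$ whenever $\beta$ selects a box for each rule containing $t$, and all selected boxes allow $v$ at position $t$. Join it to an auxiliary vertex $[t,v,\gamma]$, where $\gamma$ is the restriction of $\beta$ to the rules that also contain $t+1$.

Join $[t,v,\gamma]$ to each $(t+1,u,\beta')$ such that $u\ne v$ and $\beta'$ extends $\gamma$. Let $x^t_{v,u}$ be the total flow on these arcs. Add a source before position 1 and a sink after position $n$.

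There are $O(Mn^3)$ arcs. Along a source–sink path, each rule keeps one box throughout its interval. So these paths spell exactly the accepted paths. The network is acyclic, and hence its unit flows are the convex combinations of its source–sink paths. ∎

## Upper bounds

Cut the positions into consecutive *blocks* of length $b$, the last possibly shorter. For a block $I$, let $I^+$ consist of the next $s$ positions, as far as they exist.

Let $K_b$ be the convex hull of the paths in which every block $I$ has distinct nodes and $w(I)\cap w(I^+)=\emptyset$. These conditions compare every pair of positions at distance at most $s$, and no pair at distance more than $s+b-1$. Therefore

$$Q_{s+b-1}\subseteq K_b\subseteq Q_s .$$

**Proposition.** For $1\le b\le s$, the polytope $K_b$ has a formulation of size

$$\big(e(1+s/b)\big)^{s+2b}\,4^b\,2^{O(\sqrt s\log s)}\,n^{3+o(1)}. \tag{1}$$

*proof:* We express the conditions by two kinds of rules. For each rule we give a random box that lies inside its accepted set and contains any fixed accepted word with probability at least $p_\rho$.

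*Segment rules.* Let $B=b\lceil\sqrt s/b\rceil$, so that $\sqrt s\le B<b+\sqrt s$. Group the blocks into segments of $B$ positions. The rule of a segment requires $w(I)\cap w(I^+)=\emptyset$ for each of its blocks. Its interval is the segment together with the next $s$ positions.

For each block $I$, form a set $C_I$ by taking each node independently with probability $\theta=b/(s+b)$. The box requires $w(I)\subseteq C_I$ and $w(I^+)\cap C_I=\emptyset$ for the blocks of the segment. We may take

$$p_\rho=\big(\theta^b(1-\theta)^s\big)^{B/b}\ge(\theta/e)^B .$$

A position lies in at most $\lceil s/B\rceil+1$ segment rules. Their values $1/p_\rho$ have product at most $(e/\theta)^{s+2B}$.

*Halving rules.* Split each block recursively into halves. For each resulting interval of length $\ell\ge2$, require that its two halves share no node. Together these rules say that the block has distinct nodes.

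Give a uniformly random subset of $N$ to the left half and its complement to the right half. This yields $p_\rho=2^{-\ell}$. A position lies in at most $\lceil\log_2b\rceil$ halving rules, and their lengths sum to at most $2b+\lceil\log_2b\rceil$.

*Covering.* There are at most $n$ rules, each of length at most $3s$. Draw $m_\rho=\lceil(3s+2)\ln n/p_\rho\rceil$ independent boxes for rule $\rho$. The probability that some accepted word of some rule is missed is at most $n\cdot n^{3s}\cdot n^{-3s-2}=1/n$. Fix a draw that misses none.

A position lies in $O(\sqrt s)$ rules. Passing from $1/p_\rho$ to $m_\rho$ therefore costs a factor $(s\ln n)^{O(\sqrt s)}$. This is $2^{O(\sqrt s\log s)}$ if $\ln n\le s$, and $n^{o(1)}$ otherwise. Lemma 1 now gives (1). ∎

*proof of the upper bounds in Theorems 1–3:*

- For Theorem 1(a), take $b=1$. Then $K_1=Q_s$, and (1) becomes $(es)^s2^{o(s)}n^{3+o(1)}$. Apply Stirling's formula, and add the degree equations to obtain $R_s$.
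- For Theorem 2, put $y=s/b\ge1$. The product of the first two factors in (1) is at most $(2ey)^s(16e^2y^2)^{s/y}=y^s2^{O(s)}$.
- For Theorem 3, assume $s\ge9$ and take $b=\lceil s/3\rceil$, so $B=b$. Repeat the proof with $\theta=1/4$. A position lies in at most four segment rules, each with $1/p_\rho\le(256/27)^b$. The main factor is now $\big(4(256/27)^4\big)^b$. Since $4(256/27)^4<32^3$, the subexponential factor is absorbed in $O(32^s)$. ∎

## Flow decomposition and cuts

The network for Theorem 3 is built by random sampling and is correct with probability at least $1-1/n$. For $s=O(\log n)$ it has polynomial size.

- Given a point $x$, linear programming over a correct network either decomposes $x$ into $s$-free paths or finds an inequality valid for $P_n$ that $x$ violates.
- The formulation implies every valid inequality of $P_n$ supported on $s$ consecutive layers. Indeed, $s+1$ distinct nodes at consecutive positions always extend to a tour. This includes all admissible flow constraints of Abeledo et al. with such a support.

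## Lower bound when only the tours are kept

Our lower bounds use two published results.

- **Rothvoss (14).** For even $m$, every formulation of the perfect matching polytope of the complete graph on $m$ vertices has size $2^{\Omega(m)}$.
- **Kaibel and Weltge (15), proof of their Theorem 1.** Let $\mathcal A,\mathcal B$ be families of subsets of a finite set $\Gamma$, with $|X\cap Y|\ne1$ for all $X\in\mathcal A$ and $Y\in\mathcal B$. Then at most $2^{|\Gamma|}$ pairs in $\mathcal A\times\mathcal B$ are disjoint.

*proof of the lower bound in Theorem 3:* Let $P_n\subseteq K\subseteq Q_s$, and let $m$ be the even number in $\{s,s+1\}$. In layers $1,\dots,m-1$, set to zero every arc with an end outside $\{1,\dots,m\}$.

The remaining points of $K$ decompose into paths that begin with a permutation of $\{1,\dots,m\}$. Every permutation occurs, since $P_n\subseteq K$. Add up layers $1,3,\dots,m-1$ and forget orientations. The image is the perfect matching polytope on $m$ vertices. ∎

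## Templates

The remaining lower bounds use paths that revisit some nodes many times. We first show that the degree equations do not prevent this.

A *template* consists of a length $L$, a set $U\subseteq N$ with $|U|\le2L$, and a set $A$ of arcs in layers $1,\dots,L-1$ with both ends in $U$. A *run* is an $s$-free word of length $L$ that uses only arcs of $A$.

We specify $A$ by listing the nodes allowed at each position and forbidding some adjacent pairs. A *padding* position allows a single new node, used nowhere else. Each template below introduces at most two nodes per position, so $|U|\le 2L$ holds.

**Lemma 2.** Let $s'\ge s$ and $R_{s'}\subseteq K\subseteq Q_s$. Consider a template with $s'+2\le L\le n/4$. Every formulation of $K$ gives a formulation, of no larger size, of a set $K'$ with

$$\operatorname{conv}\{s'\text{-free runs}\}\subseteq K'\subseteq\operatorname{conv}\{\text{runs}\}.$$

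*proof:* In layers $1,\dots,L-1$, set to zero every arc that has an end in $U$ and is not in $A$. Require the arcs of $A$ in layer 1 to carry total flow $1/n$. Let $K'$ consist of the vectors $n\,x|_A$, where $x\in K$ satisfies these equations.

Decompose such an $x$ into $s$-free paths. The first $L$ nodes of each path either form a run or avoid $U$. Paths of the first kind have total weight $1/n$. This proves the second inclusion.

For the first inclusion, take an $s'$-free run. Extend it to an $s'$-free path $w$ by cycling through $N\setminus U$, which has more than $s'$ nodes. Let $\deg w$ be the vector of visit counts. The vector $\mathbf 1-\deg w$ is a sum of at most $n-1$ vectors $\mathbf e_u-\mathbf e_v$ with $u\ne v$, one for each unvisited node $u$.

For each such pair, build a path that omits $v$, visits $u$ at positions $L+1$ and $n$, and visits every other node once. Since $n-|U|-2\ge L$, its first $L$ nodes can be chosen outside $U$. This path is $s'$-free and has visit counts $\mathbf 1+\mathbf e_u-\mathbf e_v$.

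Add tours whose first $L$ nodes avoid $U$ until there are $n$ paths, including $w$. Their average satisfies the degree equations, so it lies in $R_{s'}\subseteq K$. It also satisfies the added equations and maps to the given run. ∎

## Probe chains

A vertex of the layered network records only a node and a position. To compare distant positions, we pass one bit through the cycle constraints themselves.

Take positions $t_1<\dots<t_k$, called *probes*, with $t_{j+1}-t_j\le s$. Each is followed by a position that is not a probe. Take sets $B_1,\dots,B_k\subseteq N$ and new nodes $u_1,\dots,u_k,z_1,\dots,z_k$.

- At $t_j$, allow $u_j$, $z_j$ and, if $j>1$, also $u_{j-1}$.
- Forbid $z_j$ to be followed by a node of $B_j$.

The chain *fires* if $w_{t_j+1}\in B_j$ for every $j$. Its *flag* is 1 if $w_{t_k}=u_k$, and 0 otherwise. The flag is a linear function of the incidence vector.

**Lemma 3.** In every run in which the chain fires, the flag is 1. Whatever nodes occupy the other positions, the probes can be filled with distinct allowed nodes so that the flag is 1 exactly when the chain fires.

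*proof:* If the chain fires, no $z_j$ is available. Then $w_{t_1}=u_1$, and $s$-freeness forces $w_{t_j}=u_j$ for each $j$ in turn. This filling is allowed.

If the condition fails at index $i$, use $u_j$ for $j<i$, use $z_i$ at $i$, and use $u_{j-1}$ for $j>i$. ∎

In particular, deleting the node $u_k$ forbids exactly the combinations that fire the chain.

## Counting inequalities

Let $\mathcal X$ be a family of at least two $k$-element sets, with union $\Gamma$. Let $\mathcal T$ consist of the one- and two-element subsets of members of $\mathcal X$. Note that $|\mathcal T|\le|\Gamma|^2$.

A template *displays* $\mathcal X$ if there are linear functions $f_T$, for $T\in\mathcal T$, with two properties. Brackets denote indicators.

1. Every run has some $X\in\mathcal X$ with $f_T\ge[T\subseteq X]$ for all $T$.
2. Every $X\in\mathcal X$ has an $s'$-free run with $f_T=[T\subseteq X]$ for all $T$.

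**Lemma 4.** If the template in Lemma 2 displays $\mathcal X$, then every formulation of $K$ has size at least $|\mathcal X|/2^k$.

*proof:* For $Y\subseteq\Gamma$, define

$$g_Y=1-k+\sum_{\alpha\in\Gamma\setminus Y}f_{\{\alpha\}}+\sum_{T\in\mathcal T,\ |T|=2,\ T\subseteq Y}f_T .$$

Consider a run, its set $X$ from property 1, and $\ell=|X\cap Y|$. Then

$$g_Y\ge1-\ell+\binom\ell2=\frac{(\ell-1)(\ell-2)}2\ge0 .$$

So $g_Y\ge0$ on $K'$. On the run given by property 2, $g_Y$ equals 1 if $\ell=0$ and equals 0 if $\ell=1$.

Take a formulation of $K'$ with $r$ inequalities and solution set $E$. For each $X$, choose $y_X\in E$ that maps to the run of property 2. Let $F_Y$ be the face of $E$ on which $g_Y=0$. For the $i$-th inequality, put

$$\mathcal A_i=\{X: \text{it is slack at }y_X\},\qquad \mathcal B_i=\{Y:\text{it is tight on all of }F_Y\}.$$

If $|X\cap Y|=1$, then $y_X\in F_Y$, so $(X,Y)\notin\mathcal A_i\times\mathcal B_i$. By Kaibel and Weltge, each of these products contains at most $2^{|\Gamma|}$ disjoint pairs.

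Every disjoint pair $(X,Y)$ lies in one of the products. Indeed, $y_X\notin F_Y$, and a nonempty face is cut out by the inequalities tight on it. If $F_Y$ is empty, any inequality slack at $y_X$ will do. Such an inequality exists, since otherwise $E$ would be a cone with apex $y_X$ and its bounded image $K'$ would be a point.

There are $|\mathcal X|\,2^{|\Gamma|-k}$ disjoint pairs. Hence $r\ge|\mathcal X|/2^k$. ∎

## Permutation templates

Idea: a tight supply of nodes forces a permutation to repeat. The permutation drifts past the probes, which read it one entry at a time.

*proof of Theorem 1(b):* Here $s'=s$. The template consists of *rounds* of $s$ positions: a probe followed by $s-1$ data positions. All data positions allow the same set $D$ of $s$ nodes. Let $a_1,a_2,\dots$ be the data nodes in order.

Exactly one probe lies between $a_i$ and $a_{i+s-1}$, so their distance is $s$. In a run, any $s$ consecutive data nodes are therefore distinct, which forces $a_{i+s}=a_i$. Conversely, repeating any permutation of $D$ creates only cycles of length at least $s+1$.

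Number the rounds from 0. The probe of round $j$ is followed by $a_{j(s-1)+1}$, whose index is $1-j$ modulo $s$. Call this node $\sigma(j)$. Then $\sigma:\mathbb Z_s\to D$ is a bijection, and every bijection is possible.

Partition $\mathbb Z_s$ into $k=\lceil s/d\rceil$ nonempty parts of size at most $d$. Let $X_\sigma$ consist of the $k$ restrictions of $\sigma$ to these parts. The family $\mathcal X$ of all sets $X_\sigma$ has $s!$ members, and $|\Gamma|\le s^{d+1}$.

Give each $T\in\mathcal T$ its own $s$ consecutive rounds, and join their probes into a chain. At the probe that reads $\sigma(j)$, use the set $\{a\}$ if $T$ prescribes $\sigma(j)=a$, and use $D$ otherwise. This chain fires exactly when $T\subseteq X_\sigma$. By Lemma 3, the flags display $\mathcal X$.

The length is $L=|\mathcal T|s^2\le s^{2d+4}\le n/4$. Lemma 4 gives the bound $s!/2^k$. ∎

## Group templates

Idea: with tolerance $b$, the position of a node can be preserved to within about $b$ places.

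*proof of the lower bound in Theorem 2:* The claim is trivial unless $s>40b$. Put $s'=s+b-1$ and $q=\lfloor(s-1)/(5b)\rfloor$. Take disjoint sets $D_0,\dots,D_4$ of $qb$ nodes each.

A round now has $s+2b+1$ positions. It begins with $5q$ *groups* of $b$ data positions, among which at most two probes are inserted. The rest is padding. Group $g$, for $0\le g<5q$, allows the nodes of $D_{g\bmod5}$.

The data and probes occupy at most $s+1$ consecutive positions. So in a run, each data node occurs exactly once per round.

The offset of a position of group $g$ within its round lies between $gb$ and $gb+b+1$. Suppose a node is in group $g$ in one round and in group $g'$ in the next. The distance $\Delta$ between these visits satisfies

$$s+b+(g'-g)b\le\Delta\le s+3b+2+(g'-g)b .$$

If $g'<g$, then $g'\le g-5$ and $\Delta\le s$, which is impossible. Thus no node moves to an earlier group. The sum of the group numbers is the same in every round, so no node changes group. Conversely, if all nodes keep their groups, then $\Delta\ge s+b$ however the groups are ordered internally.

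Let $X$ be the set of pairs (node, its group), and let $\mathcal X$ be the family of all such assignments. Then $k=5qb$ and

$$|\mathcal X|=\left(\frac{(qb)!}{b!^{\,q}}\right)^5\ge(q/e)^{5qb}.$$

Use one round for each $T\in\mathcal T$. In that round, give each $(a,g)\in T$ its own position in group $g$. This is possible because $T$ is part of an assignment. Forbid $a$ at the other positions of group $g$, and precede the chosen position by a probe with set $\{a\}$.

Join these one or two probes into a chain. It fires exactly when $T\subseteq X$. Every assignment can be ordered within its groups to respect the restrictions, so the flags display $\mathcal X$.

Since $|\Gamma|=5q^2b\le s^2/5$, the length is at most $2s\cdot s^4/25\le n/4$. Lemma 4 gives the bound $(q/2e)^{5qb}$.

Finally, put $y=s/(32b)>1$. We have $5qb\ge s-5b\ge 7s/8$, and hence $q/(2e)\ge y$. Also $y^{5b}\le e^{5s/(32e)}\le(5/4)^s$, because $(\ln y)/y\le1/e$. The bound is therefore at least $y^{s-5b}\ge\big(s/(40b)\big)^s$. ∎

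## Register templates

When $s$ is large compared with $n$, the preceding templates do not fit. We instead use many small permutations as a rewritable memory. They record which vertices of a large complete graph have already been matched.

*proof of Theorem 1(c):* Let $\mu=\min\{s,n/s\}$. If $\mu$ is bounded by a constant, Theorem 3 suffices. Otherwise, let $p\ge1$ be the largest integer such that $h=2^{p+3}$ satisfies $8h^{12}\le\mu$. Put

$$J=p2^p,\qquad k=\lfloor s/(16h)\rfloor,\qquad m=kJ=\Omega(s\log\mu).$$

Take nodes $v_{\kappa,i}$, for $0\le\kappa<k$ and $1\le i\le J$, as the vertices of a complete graph. We build a template whose runs map linearly onto its matchings.

*Layout.* There will be at most $h^{12}\le s/8$ rounds, each of $s$ positions. The first half of a round repeats the pattern of one probe followed by $2h$ *slots*. Slots are numbered from 0 within the round.

There are $2hk$ *cells*, also numbered from 0. In round $\rho=1,2,\dots$, cell $c$ occupies slot $c+\rho$. These slot numbers are below $s/4$, so they fit in the first half. Any position not given a role below is padding.

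*Unit* $\kappa$ consists of the cells $2h\kappa,\dots,2h\kappa+2h-1$. Divide the rounds into *phases* of $2h$ rounds. During phase $\varphi=1,2,\dots$, the probe before slot $2h(\kappa+\varphi)$ reads the cells of unit $\kappa$ in decreasing order. Its successive positions are at distance $s$. So in one phase, each unit can use its own chain to forbid one combination of values in its cells.

*Registers.* Split each unit into two *registers* of $h$ consecutive cells. A register allows a private set of $h$ nodes, identified with $\mathbb Z_h$. In each round of a run it holds a bijection $\pi:\{1,\dots,h\}\to\mathbb Z_h$.

Cell $c'$ in one round and cell $c$ in the next are at distance at most $s$ exactly when $c<c'$. No node can therefore move to a smaller cell, so $\pi$ stays fixed. Keeping $\pi$ fixed is $s$-free. We *reset* a register by giving it a new set of $h$ nodes, after which it may hold any bijection.

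A register encodes a set $S\subseteq\{1,\dots,J\}$. Its $J$ membership bits are the lowest $p$ bits of each difference $\pi(2j)-\pi(2j-1)\bmod h$, for $1\le j\le2^p$. The register also has two *permissions*, which are on when $\pi(h-1)$ and $\pi(h)$, respectively, are odd.

Every set and every choice of permissions can be encoded. First choose $\pi(h-1)$ and $\pi(h)$. Then choose the pairs in turn, each with the required difference taken in $\{1,\dots,2^p\}$. At step $j$, the $2j$ values already used exclude at most $4j\le h/2$ choices of $\pi(2j-1)$. Fill the other cells with the remaining values.

*Stages.* There is one stage for each pair $i<i'$ in $\{1,\dots,J\}$. At its start, reset one register of each unit, alternating between the two from stage to stage. Let $S'$ be the set in the reset register and $S$ the set in the other. In each unit, require that

- $S\subseteq S'$;
- if the first permission of the reset register is on, then $i\in S'\setminus S$;
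- if its second permission is on, then $i'\in S'\setminus S$.

These are $J+2$ conditions, each involving at most five cells. At most $(J+2)h^5$ phases forbid all violating combinations.

One more phase ends the stage. In it, the two permission cells are read in consecutive rounds. The probe before the first permission cell of unit $\kappa$ allows $v_{\kappa,i}$, or a new node that must be followed by an odd value. Treat the second permission and $v_{\kappa,i'}$ in the same way.

In the second half of the earlier of these two rounds, reserve $k$ disjoint pairs of adjacent positions. Each pair holds either its own two new dummy nodes, or two of the $2k$ vertices $v_{\kappa,i},v_{\kappa,i'}$. In the latter case it *selects* that edge.

*The selected edges.* The reserved positions are within distance $s$ of each other and of all probes in both rounds. So a stage uses a vertex at most once, and only if its permission is on. The sets of a unit grow from stage to stage, so each vertex has its permission on in at most one stage. Hence the selected edges form a matching.

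Conversely, take any matching and assign each edge to a stage that offers both its ends. Each stage receives at most $k$ edges. Let the registers record the vertices matched so far, and turn on exactly the permissions needed. At a permission that is on, fill the probe with its new node. Each graph vertex then appears at most once per stage, and appearances in different stages are more than $s$ apart. This gives a run.

The number of rounds is at most $\binom J2\big((J+2)h^5+1\big)2h\le h^{12}$. Thus $L\le n/8$, and Lemma 2 applies with $s'=s$. Adding up the arc variables at the reserved pairs, without orientation, maps $K'$ onto the matching polytope on $m$ vertices. As $m$ is even, the perfect matching polytope is a face of it. Rothvoss's theorem gives size $2^{\Omega(m)}=\mu^{\Omega(s)}$. ∎

## Earlier work

On cycle elimination:

- Picard and Queyranne (78), *Oper. Res.* 26 – the layered formulation.
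- Irnich and Villeneuve (06), *INFORMS J. Comput.* 18 – labeling algorithms for $s\ge3$.
- Abeledo, Fukasawa, Pessoa and Uchoa (13), *Math. Program. Comput.* 5 – the journal paper on the TDTSP polytope, with a branch-cut-and-price algorithm. Later codes use ng-paths; see Soulignac, arXiv:2612.39929.
- Fluschnik, Kellerhals and Renken (24), arXiv:2402.12905 – the closest lower bound. They give a $2^{O(s\log s)}n^{O(1)}$ algorithm for walks with no color repeated within $s$ steps, and rule out $2^{o(s\log s)}n^{O(1)}$ under the Exponential Time Hypothesis. Storing a permutation in a forced periodic sequence appears in their reduction. Their vertices carry information besides a color, which the probes replace here.

On the tools:

- Kneis, Mölle, Richter and Rossmanith (WG 06), and Chen, Lu, Sze and Zhang (SODA 07) – divide-and-color, the source of the halving rules.
- Ben-Basat and Gabizon (14), arXiv:1401.5707 – the corresponding automata for words with distinct letters.
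- Fomin, Lokshtanov and Saurabh (14), arXiv:1304.4626 – separation by biased random sets, as in the segment rules.
- Martin, Rardin and Campbell (90), *Oper. Res.* 38 – formulations from dynamic programs.
- Yannakakis (91), *J. Comput. Syst. Sci.* 43, and Fiorini, Massar, Pokutta, Tiwary and de Wolf (15), arXiv:1111.0837 – rectangle covers and quadratic inequalities of the kind used in Lemma 4.
- Kaibel and Weltge (15), arXiv:1307.3543 – Lemma 4 adapts their count to a family of $k$-element sets.
- Rothvoss (14), arXiv:1311.2369 – the matching bound, of which the lower bound in Theorem 3 is a direct consequence.

## Open questions

The results are asymptotic. No computational advantage is claimed for the small values of $s$ used in practice.

- A factor $e^{2s+o(s)}$ remains between the upper and lower bounds on the dependence on $s$ for exact elimination. Is size $s!\,2^{o(s)}n^{O(1)}$ attainable?
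- What is the best base of the exponential in Theorem 3?
- When $s=n^{1-o(1)}$, Theorems 1(a) and 1(c) no longer match. What is the right exponent in that range?
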